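# The exact cost of certifying MCMC error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-asymptotic error bounds for Markov chain Monte Carlo (MCMC) depend on a spectral gap or a mixing time, which the output of the chain cannot in general reveal. We determine what it costs to do without them in Bayesian models that can be simulated. The task is to certify, with error probability $\delta$ and no mixing assumption, that the bias of a sampler is at most $\varepsilon$ outside a set of data sets of prior predictive probability $\alpha$. Under a uniform ergodicity condition, the optimal number of steps is $(16+o(1))\,\bar\sigma^2\log(1/\delta)/(\alpha\varepsilon^2)$ as $\varepsilon\to0$ and then $\alpha\to0$, where $\bar\sigma^2$ is the asymptotic variance averaged over the data. One procedure attains this for every such sampler, and no procedure based on simulation output does better for any of them. The procedure rests on a ballot identity, which we extend to an inequality in normed spaces. This gives fixed-width confidence intervals, and simultaneous bands for posterior distribution functions, at a cost of the optimal order $1/(\alpha\varepsilon^2)$.

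## 1 Introduction

MCMC approximates an expectation by an average along a Markov chain. Gyori and Paulin (2012) sought error bars for this average that are computable and hold at the sample size actually used. They stated Chebyshev and Bernstein inequalities with an explicit burn-in term, and proposed to estimate the spectral gap in these inequalities from the run. That last step cannot have a general guarantee, because a chain that has never visited a mode gives no sign of it. What, then, does a rigorous error bar cost when nothing is known about mixing?

A Bayesian model offers one source of information that does not depend on mixing. If a parameter $X$ is drawn from the prior and data $Y$ are simulated from it, then $X$ is an exact draw from the posterior given $Y$. We get only one such draw per data set, and none for the observed data. Any resulting guarantee must therefore exclude a set of data sets of some small probability $\alpha$ (Theorem 3.4(c)).

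Two kinds of failure have to be ruled out. A missed mode of mass $\varepsilon$, present in a fraction $\alpha$ of the data sets, appears once in $1/(\alpha\varepsilon)$ draws. A small shift of size $\varepsilon$ takes of order $\varepsilon^{-2}$ steps on one data set to see. Spending that many steps on every draw would cost of order $\varepsilon^{-3}$.

We show that the true cost is

$$
(16+o(1))\,\frac{\bar\sigma^2\log(1/\delta)}{\alpha\,\varepsilon^2}. \tag{1.1}
$$

A Gaussian tail bound with variance $\bar\sigma^2$ asks for $2\bar\sigma^2\log(1/\delta)/\varepsilon^2$ steps, so certification costs $8/\alpha$ times as much. The lower bound holds for each individual sampler. The procedure attaining it estimates neither a variance nor a spectral gap.

The rest of this section fixes the setting and reviews earlier work. Section 2 gives the procedure and the precise form of (1.1). Section 3 treats confidence intervals and bands, with the burn-in time chosen automatically. Section 4 discusses the use of the results. Proofs are in the Appendix.

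### 1.1 Basic definitions for posterior samplers

A *problem* consists of:

- a joint law of a state $X$ and a data set $Y$ on Polish spaces;
- Markov kernels $P_y$ and initial distributions $q_y$, measurable in $y$;
- a measurable function $f(x,y)\in[0,1]$.

We write $\nu$ for the law of $Y$, $\pi_y$ for the posterior, and $\mu(y):=\int f(x,y)\,\pi_y(dx)$. The argument $y$ is often suppressed.

An *ordinary run* with burn-in time $t_0$ and length $\ell$ starts from $X_0'\sim q_y$ and returns

$$
W:=\frac1\ell\sum_{t=t_0}^{t_0+\ell-1}f(X_t').
$$

Its bias is $b(y):=\mathbb E(W\mid Y=y)-\mu(y)$. The *planted chain* of a simulated pair $(X,Y)$ has kernel $P_Y$ and starts from $X_0=X$. When the limit exists, the asymptotic variance and its average are

$$
\sigma^2(y):=\lim_{n\to\infty}\frac1n\operatorname{Var}_{\pi_y}\Big(\sum_{t<n}f(X_t)\Big),\qquad \bar\sigma^2:=\mathbb E\,\sigma^2(Y).
$$

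The mixing time is the least $t$ with $\sup_x d_{\rm TV}(P^t(x,\cdot),\pi)\le1/4$. As in Gyori and Paulin (2012), $\gamma^*$ is the absolute spectral gap, $\gamma_{\rm ps}$ is the pseudo spectral gap, and $N_q:=\mathbb E_\pi (dq/d\pi)^2$.

**Definition 1.1.** A *procedure* is a randomized adaptive rule with three operations:

1. draw a new pair $(X,Y)$ and open its planted chain;
2. open a chain from $q_y$ on a data set already at hand;
3. advance any open chain by one step.

After each operation it sees the value of $f$, and possibly other coordinates of the state and the data set. A problem may also have coordinates that the procedure does not see. The *cost* $N$ is the number of operations. A procedure need not halt.

Unseen coordinates stand for features whose relevance the analyst does not know.

**Definition 1.2.** For given $t_0$ and $\ell$, an *$(\varepsilon,\alpha,\delta)$-certificate* is a procedure that halts with probability at most $\delta$ on every problem with $\nu\{|b|>\varepsilon\}>\alpha$.

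A procedure that is also given an observed data set $Y\sim\nu$, and returns $\hat Z$ on halting, is *$(\varepsilon,\alpha)$-honest* if on every problem

$$
\mathbb P\big(\text{it halts and }|\hat Z-\mu(Y)|>\varepsilon\big)\le\alpha .
$$

Throughout, $\varepsilon,\alpha\in(0,1/8]$ and $\delta\in(0,1)$. The letters $c$ and $C$ denote positive universal constants.

### 1.2 Previous results on the error of MCMC averages

**Bounds that use information about mixing.** The inequalities of Lezaud (1998) and Paulin (2015) take a spectral gap or mixing time as input. On finite spaces these can be estimated from a run that visits every state (Hsu et al., 2019). The data-dependent bounds of Jerison (2026) and Banerjee and Alquier (2026) use regeneration, and Biswas et al. (2019) use couplings. Asmussen et al. (1992), Bhatnagar et al. (2011) and Matsui Smola (2026) prove that general convergence diagnosis is impossible or intractable, in different senses.

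**Methods that use exact samples.** The closest published result is that of Bandyopadhyay and Aldous (2001). From order $n$ exact draws of the *same* target, they build an always valid interval. Its length is $O(n^{-1}\log n)$ when the chains are run long enough.

The use of the generating parameter as an exact draw comes from Geweke (2004) and Cook et al. (2006); see also Talts et al. (2018). Their checks test necessary conditions, and an incorrect posterior can pass them (Modrák et al., 2022). Grosse et al. (2016) use the same draw to bound a divergence in expectation for annealed samplers. Comparing planted and ordinary starts is also standard in statistical physics (Zdeborová and Krzakala, 2016). None of these works determines the cost of a certificate.

**Related techniques.** Random walks that quickly abandon unpromising candidates are used to find rare biased coins (Chandrasekaran and Karp, 2014; Jamieson et al., 2016; Lee and Valiant, 2021). There the tosses are independent, whereas our procedure must be valid under arbitrary stationary dependence. Proposition 2.2 is a variant of the ballot theorem (Takács, 1967), proved by the device in Garsia's (1965) proof of the maximal ergodic theorem. Lemma 5.1 is the queueing bound of Kingman (1962). The greedy covering in Section 5.4 follows Steele (1989).

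## 2 Certifying the burn-in time

Only the following is needed for validity.

**Assumption 2.1.** In every problem, $\pi_yP_y=\pi_y$ for all $y$. The kernels may be non-reversible, periodic or reducible.

### 2.1 A sequential comparison

A *trial* draws a pair $(X,Y)$ and an independent $U$, uniform on $[0,1]$. In round $i$ it computes the block average

$$
A_i:=\frac1\ell\sum_{t=(i-1)\ell}^{i\ell-1}f(X_t)
$$

along the planted chain. It also makes a new, independent ordinary run $W_i$ on the data set $Y$. A round thus costs $t_0+2\ell$ operations.

Put $D_i:=A_i-W_i$, $S_k:=D_1+\dots+D_k$ and $a:=\varepsilon/2$. The trial stops after round

$$
\tau:=\min\{k\ge1:\ \operatorname{sign}(D_1)\,S_k\le U+ak\}, \tag{2.1}
$$

where $\operatorname{sign}(0):=1$ and $\min\emptyset:=\infty$. The sequence $(D_i)$ is stationary given $Y$. The next result shows that the running time of the trial measures the error of the sampler.

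**Proposition 2.2 (Ballot identity).** *For every stationary sequence $D_i\in[-1,1]$, every $a>0$ and every $n\ge1$,*

$$
\mathbb E[(\tau-1)\wedge n]=\sum_{\pm}\mathbb E\max_{0\le j\le n}\{\pm(S_n-S_j)-a(n-j)\}\ \ge\ \mathbb E(|S_n|-an)_+ . \tag{2.2}
$$

**Theorem 2.3 (Validity).** *The procedure that performs*

$$
K:=\left\lceil\frac{2\log(1/\delta)}{\alpha\varepsilon}\right\rceil
$$

*independent trials, and halts when all have stopped, is an $(\varepsilon,\alpha,\delta)$-certificate for every $t_0$ and $\ell$.*

### 2.2 The exact cost

We evaluate the cost on problems of the following kind. The procedure does not know that the assumption holds.

**Assumption 2.4.** For some finite $T$ and all $y$, the kernel $P_y$ and its time reversal $P_y^*$ have mixing time at most $T$.

**Theorem 2.5 (Exact cost of certification).** *Fix $\delta$ and a problem satisfying Assumption 2.4. Let $t_0$ and $\ell$ depend on $\varepsilon$ so that, as $\varepsilon\to0$,*

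$$
t_0/\log(1/\varepsilon)\to\infty,\qquad t_0/\ell\to0,\qquad \varepsilon\ell\to0 .
$$

*(a) For every $\alpha$, the certificate of Theorem 2.3 satisfies*

$$
\limsup_{\varepsilon\to0}\ \alpha\varepsilon^2\,\mathbb EN\le16\,\bar\sigma^2\log(1/\delta).
$$

*(b) Let $N^*$ be the infimum, over all $(\varepsilon,\alpha,\delta)$-certificates, of the expected cost on this problem. Even if its states and data sets are seen in full,*

$$
\liminf_{\alpha\to0}\ \liminf_{\varepsilon\to0}\ \alpha\varepsilon^2N^*\ge16\,\bar\sigma^2\log(1/\delta).
$$

**Remark 2.6.** The choice $t_0=\lceil\varepsilon^{-1/4}\rceil$, $\ell=\lceil\varepsilon^{-1/2}\rceil$ works for all such problems. The constant is $2\cdot4\cdot2$. The first factor is the Gaussian one, and the second comes from comparing two unknown means. The third arises because, as the proof shows, one observation cannot be used efficiently against both signs of the bias.

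**Remark 2.7.** Part (b) remains true if certificates only have to be valid for uniformly ergodic chains of unknown mixing time.

## 3 Confidence intervals and bands without unknown parameters

### 3.1 Classes of functions

Let $\mathcal F$ be a countable class of $[0,1]$-valued functions, all seen by the procedure. Now regard $A_i$ and $W_i$ as empirical measures, and put $\|D\|:=\sup_{f\in\mathcal F}|D(f)|$. Honesty refers to $\|\hat Z-\pi_Y\|$.

There is no sign to follow, so (2.1) must be replaced. Let $J$ be the largest integer with $8^J\le1/\varepsilon$. For this trial set

$$
a:=\varepsilon/30,\qquad n_k:=8^k,\qquad r_k:=4^{J-k}a\quad(0\le k\le J),\qquad r_{-1}:=1 .
$$

The *class trial* has three steps.

1. Choose a level $k\in\{0,\dots,J\}$ with probability $p_k:=r_{k-1}-r_k$. With the remaining probability $a$, stop after one round.
2. Stop after round $n_k$ if $\|S_{n_k}\|\le r_kn_k$.
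3. Otherwise stop after round $\tau':=\min\{t\ge n_J:\|S_t\|\le at\}$.

Again $\tau$ denotes the number of rounds.

**Proposition 3.1 (Ballot inequality for norms).** *For every stationary sequence with $\|D_i\|\le1$ and every multiple $n$ of $n_J$,*

$$
\mathbb E(\|S_n\|-n\varepsilon/2)_+\le\mathbb E[\tau\wedge n]. \tag{3.1}
$$

By (2.2), the trial of Section 2.1 also satisfies (3.1), with the absolute value as the norm.

### 3.2 Setting the run length

The following procedure can be used with either trial. Let $n$ be the least multiple of $n_J$ with $n\ge11/(\alpha\varepsilon)$, so that $n\le12/(\alpha\varepsilon)$. Choose any initial length $\ell_1$. For $j=1,2,\dots$, do the following.

1. Set $t_0=\ell=2^{j-1}\ell_1$ and $K_j:=n\lceil2\log(e\,j(j+1))\rceil$.
2. Perform $K_j$ new trials, cutting each off after $n$ rounds. As soon as they need more than $2K_j$ rounds in total, abandon the stage and go to $j+1$.
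3. If the stage is completed, return the average $\hat Z$ of $n$ ordinary runs on the observed data.

Let $L$ be the least positive integer such that $\mathbb E[\tau\wedge n]\le5/4$ whenever $t_0=\ell\ge L$, with $L=\infty$ if there is none.

**Theorem 3.2 (Fixed-width intervals and bands).** *The procedure is $(\varepsilon,\alpha)$-honest, and*

$$
\mathbb EN\le C\,\frac{\max(L,\ell_1)}{\alpha\varepsilon}\,\log\log(16+L/\ell_1). \tag{3.2}
$$

We bound $L$ by the actual performance of the sampler. Define

$$
\eta(t):=\mathbb E\,d_{\rm TV}(q_YP_Y^t,\pi_Y),\qquad \rho(t):=\mathbb E|P_Y^tf(X)-\mu(Y)|,\qquad v(\ell):=\mathbb E(A_1-\mu(Y))^2 .
$$

**Proposition 3.3.** *For a single function and the trial (2.1):*

*(a) If $v(\ell)\le\varepsilon/64$ and $\eta(\ell)+\rho(\ell)\le\alpha\varepsilon/200$ for all $\ell\ge t_1$, then $L\le t_1$. In particular, $L$ is finite if the chains are $\phi$-irreducible and aperiodic and $q_y\ll\pi_y$.*

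*(b) If all chains are reversible, with $\gamma^*\ge\gamma$ and $N_q\le\bar N$, then*

$$
L\le C\Big(\frac{\bar\sigma^2}{\varepsilon}+\frac1\gamma\log\frac{\bar N}{\alpha\varepsilon}\Big).
$$

*For the class trial:*

*(c) Let $\hat\pi_{t,m}$ be the empirical measure of $t$ stationary runs of length $m$, independent given $Y$. Suppose that*

$$
\big(\mathbb E\|\hat\pi_{t,m}-\pi_Y\|^8\big)^{1/8}\le s/\sqrt{tm}\qquad\text{for all }t\ge1,\ m\ge t_1,
$$

*and that $\eta(t_1)\le c(\alpha\varepsilon)^9$. Then $L\le\max(t_1,\lceil Cs^2/\varepsilon\rceil)$.*

*(d) Let $\mathcal F$ consist of the indicators $1\{\varphi_i\le x\}$, for rational $x$ and real statistics $\varphi_1,\dots,\varphi_d$. If all chains have $\gamma_{\rm ps}\ge\gamma$ and $N_q\le\bar N$, then*

$$
L\le\frac C\gamma\Big(\frac{\log(2d)}{\varepsilon}+\log\frac{\bar N}{\alpha\varepsilon}\Big).
$$

With $\ell_1=\lceil1/\varepsilon\rceil$, the iterated logarithm in (3.2) stays bounded as $\varepsilon\to0$ in cases (b) and (d). Simultaneous bands for $d$ posterior distribution functions then have a leading cost of order $1/(\alpha\varepsilon^2)$, with no logarithmic factor in $\alpha$ or $\varepsilon$.

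### 3.3 Lower bounds

Both the variance term and a burn-in term are necessary in (3.2). So is the averaging over data sets in Definition 1.2.

**Theorem 3.4.** *(a) Fix a problem satisfying Assumption 2.4, with $\sigma^2(y)\ge\sigma_0^2>0$ for all $y$. For each $\alpha$ and all sufficiently small $\varepsilon$, every $(\varepsilon,\alpha)$-honest procedure has $\mathbb EN\ge\sigma_0^2/(16\alpha\varepsilon^2)$ on it.*

*(b) For every $t\ge1$ there is a problem with $v\equiv0$ and $\eta(t)=\rho(t)=0$ on which every $(\varepsilon,\alpha)$-honest procedure has $\mathbb EN\ge t/(20\alpha\varepsilon)$.*

*(c) Suppose that, on every problem, a procedure satisfies the honesty inequality conditionally on the observed data set, almost surely. Then it halts with probability at most $2\alpha$ on every problem.*

## 4 Methodological considerations for certified runs

### 4.1 Parallel runs on the observed data

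A certificate does not use the observed data. Its cost is paid once per model, for example at the design stage of a clinical trial, and its trials can run in parallel.

Afterwards, take $k\ge2$ ordinary runs on the observed data, with mean $\bar W$ and sample variance $\hat V$. By Theorem 4 of Maurer and Pontil (2009), for every data set with $|b(y)|\le\varepsilon$ and every $\delta'\in(0,1)$,

$$
|\bar W-\mu(y)|\le\varepsilon+\sqrt{\frac{2\hat V\log(4/\delta')}{k}}+\frac{7\log(4/\delta')}{3(k-1)}
$$

with conditional probability at least $1-\delta'$.

The validity proofs use only that the $W_i$ lie in $[0,1]$ and, given $Y$, are i.i.d. and independent of the planted chain. They therefore also cover outputs of adaptive or variational algorithms.

### 4.2 The distribution of the data

If the data come from a law bounded by $B\nu$, the error probability $\alpha$ becomes at most $B\alpha$.

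One can also partition the data space in advance and keep only simulated data sets in the same cell as the observed one. The posteriors are unchanged, so coverage then holds conditionally on the cell. Apart from the rejected draws, the cost depends only on the sampler's behaviour in that cell.

## Final remarks

For a model that can be simulated, knowledge of the mixing time can be replaced by a known amount of computation, given by (1.1). The guarantee requires a proper prior and concerns most data sets under the model; Theorem 3.4(c) shows that it cannot concern all of them.

The lower bounds apply to the operations in Definition 1.1. They do not cover procedures that couple chains, restart them from stored states, or analyse the kernel. For intervals and bands we have determined the order in $\alpha$ and $\varepsilon$, but not the constant. We have not shown that the iterated logarithm in (3.2), or the factor $\log(2d)$, is necessary.

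## 5 Appendix

### 5.1 Proof of the ballot identity and of validity

*Proof of Proposition 2.2.* Fix a sign, and put

$$
V_k:=\pm S_k-ak,\qquad m_k:=\min_{1\le j\le k}V_j,\qquad R_k:=\max_{0\le j\le k}(V_k-V_j)=V_k-\min(0,m_k).
$$

Let $\tau^\pm:=\min\{k\ge1:V_k\le U\}$. Since $m_k\le1$, we have $\mathbb P(\tau^\pm>k)=\mathbb E(m_k)_+$.

By stationarity, $V_k-m_k=\max_{1\le j\le k}(V_k-V_j)$ has the law of $R_{k-1}$. Also $R_k-(V_k-m_k)=(m_k)_+$. Hence

$$
\mathbb P(\tau^\pm>k)=\mathbb ER_k-\mathbb ER_{k-1}.
$$

Summing over $1\le k\le n$ gives $\mathbb E[(\tau^\pm-1)\wedge n]=\mathbb ER_n\ge\mathbb E(V_n)_+$. One of $\tau^+,\tau^-$ equals $\tau$ and the other equals $1$. Adding the two identities proves (2.2). ∎

*Proof of Theorem 2.3.* We have $\mathbb E(S_n\mid Y)=-nb(Y)$. Divide (2.2) by $n$, apply Jensen's inequality given $Y$, and let $n\to\infty$. This gives

$$
\mathbb P(\tau=\infty)\ge\mathbb E(|b(Y)|-\varepsilon/2)_+ .
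$$

If $\nu\{|b|>\varepsilon\}>\alpha$, the right side is at least $\alpha\varepsilon/2$. All trials then stop with probability at most $e^{-K\alpha\varepsilon/2}\le\delta$. ∎

### 5.2 Proof of the upper bound on the cost

**Lemma 5.1.** *Let $(M_i)$ be stationary martingale differences with variance $v$, and let $a>0$. Then $R_n:=\max_{0\le j\le n}\sum_{i=j+1}^n(M_i-a)$ satisfies $\mathbb ER_n\le v/(2a)$.*

*Proof.* We have $R_k=(R_{k-1}+M_k-a)_+$, so $R_k^2+2aR_k\le(R_{k-1}+M_k)^2$. Taking expectations and summing gives $2a\sum_{k\le m}\mathbb ER_k\le mv$. By stationarity $\mathbb ER_k$ is non-decreasing. Let $m\to\infty$. ∎

Under Assumption 2.4, $P^t$ and $(P^*)^t$ contract oscillations by a factor $2^{-\lfloor t/T\rfloor}$. Fix $y$ and set

$$
h:=\sum_{t\ge0}(P^tf-\mu),\qquad u(x,x'):=h(x')-Ph(x),\qquad g(x):=\int u(x,x')^2P(x,dx').
$$

Then $\operatorname{osc}h\le2T$, $|u|\le2T$, and

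$$
f(X_t)-\mu=u(X_t,X_{t+1})+h(X_t)-h(X_{t+1}). \tag{5.1}
$$

The terms $u(X_t,X_{t+1})$ are martingale differences, so $\sigma^2=\pi(g)\le4T^2$.

*Proof of Theorem 2.5(a).* Condition on $Y=y$; all error terms below are uniform in $y$. By (5.1),

$$
A_i-\mu=M_i+\frac{h(X_{(i-1)\ell})-h(X_{i\ell})}{\ell},
$$

where the $M_i$ are stationary martingale differences with variance $\sigma^2/\ell$.

Put $\eta_0:=2^{-\lfloor t_0/T\rfloor}$, which is $o(\varepsilon)$ and hence $o(1/\ell)$. Comparing an ordinary run with a stationary one gives $|b|\le\eta_0$ and

$$
\operatorname{Var}W\le(\sigma/\sqrt\ell+2T/\ell)^2+\eta_0=(\sigma^2+o(1))/\ell .
$$

Apply Lemma 5.1 to $\pm(M_i-W_i+\mathbb EW_i)$ with drift $\varepsilon/2-\eta_0$. The terms involving $h$ telescope. Each of the two expected maxima in (2.2) is therefore at most

$$
\frac{(2\sigma^2+o(1))/\ell}{\varepsilon-2\eta_0}+\frac{2T}\ell=\frac{2\sigma^2+o(1)}{\ell\varepsilon},
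$$

uniformly in $n$. Letting $n\to\infty$ and averaging over $Y$ gives $\mathbb E\tau\le1+(4\bar\sigma^2+o(1))/(\ell\varepsilon)$.

A round costs $(2+o(1))\ell$, and $\ell=o(1/\varepsilon)$. So a trial has expected cost at most $(8\bar\sigma^2+o(1))/\varepsilon$. Multiplying by $K$ proves the claim. ∎

### 5.3 Proof of the lower bounds

**Tilted kernels.** For small $|\theta|$, define the Markov kernel

$$
P^\theta(x,dx'):=(1+\theta u(x,x'))P(x,dx').
$$

Its $T$-step kernel contracts total variation by a factor at most $3/4$ once $|\theta|$ is small in terms of $T$.

To find its stationary law $\pi^\theta$, put $Bw(x'):=\int u(x,x')w(x)P^*(x',dx)$. This operator has sup norm at most $2T$, and $\pi(Bw)=0$. On bounded functions of mean zero, $R:=\sum_{t\ge0}(P^*)^t$ has norm at most $4T$. The series $w^\theta:=\sum_{k\ge0}(\theta RB)^k1$ therefore converges, has mean one, and solves $w=P^*w+\theta Bw$. It is thus the density of $\pi^\theta$ with respect to $\pi$, and

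$$
w^\theta=1+\theta RB1+O(\theta^2) \tag{5.2}
$$

uniformly in $x$ and $y$. Since $f-\mu=h-Ph$,

$$
\pi^\theta(f)-\mu=\pi^\theta(P^\theta h-Ph)=\theta\,\pi^\theta(g)=\theta\sigma^2+O(\theta^2). \tag{5.3}
$$

**The alternative problem.** Let $H$ be a measurable set of data sets with $\sigma_H^2:=\inf_H\sigma^2>0$. Choose $\beta\in(0,1/2]$, $\kappa\in\{0,1\}$, an integer $m_0\ge1$ and a small $\Delta>0$. For $y\in H$ put $\theta:=\Delta/\sigma^2(y)$.

Give each data set in $H$ an unseen mark. It is $+$ or $-$ with probability $\beta/2$ each, and absent otherwise. Nothing changes on unmarked data sets. On a data set marked $\pm$, use two copies of the state space, distinguished by an unseen coordinate.

- The first copy carries the kernel $P^{\pm\theta}$ and the whole posterior, which is $\pi^{\pm\theta}$.
- Ordinary chains start from $q_y$ in the second copy, which has an unseen counter. They follow $P$ for $m_0$ steps and $P^{\mp\kappa\theta}$ afterwards.

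This problem satisfies Assumption 2.1. Write $\mathbb P_0$ for the original problem and $\mathbb P_1$ for the alternative. Let $N_H$ count the operations on simulated data sets in $H$, and let $\operatorname{kl}$ be the binary relative entropy.

**Lemma 5.2.** *For every $\zeta>0$ there are $m_0$ and $\Delta_0>0$ such that the following holds for $\Delta\le\Delta_0$. Take any procedure with $\mathbb E_0N<\infty$, using no observed data set if $\kappa=1$. For every event $E\subset\{N<\infty\}$ determined by what the procedure sees and does,*

$$
\operatorname{kl}(\mathbb P_0(E),\mathbb P_1(E))\le(1+\zeta)\,\frac{\beta(1+\beta)\Delta^2}{4\sigma_H^2}\,\mathbb E_0N_H .
$$

*Proof.* Implied constants may depend on $T$, $\sigma_H$ and $m_0$, but not on the procedure. All martingales below have bounded increments, so optional stopping applies at $N$.

*Step 1: the likelihood ratio.* The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ for the transcript is a product of factors $\Lambda_i$, one for each simulated data set in $H$. Jensen's inequality on $E$ and on its complement gives

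$$
\operatorname{kl}(\mathbb P_0(E),\mathbb P_1(E))\le\mathbb E_0\sum_i(-\log\Lambda_i),
$$

with the factors evaluated at time $N$.

For one data set, let $\omega^\pm$ be the likelihood ratio, under the mark $\pm$, of its first $m_0$ operations, including the draw. Let $\lambda^\pm$ be that of its later operations. Then

$$
\Lambda=1-\beta+\tfrac\beta2(\omega^+\lambda^++\omega^-\lambda^-).
$$

Call a transition *counted* if it is tilted in the alternative and is not among these first $m_0$ operations. It multiplies $\lambda^+$ and $\lambda^-$ by $1+\theta u$ and $1-\theta u$, in some order. Therefore

$$
\lambda^+\lambda^-\le1. \tag{5.4}
$$

*Step 2: the first operations.* Put $Z:=1-\beta+\beta(\omega^++\omega^-)/2$. By (5.2), $\omega^\pm=1+O(\Delta)$, and their first-order terms cancel. Thus $Z=1+O(\Delta^2)$ and $-\log Z\le1-Z+O(\Delta^4)$.

The process $\sum_i(1-Z_i)$ is a $\mathbb P_0$-martingale, so

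$$
\mathbb E_0\sum_i(-\log Z_i)\le O(\Delta^4)\,\mathbb E_0N_H. \tag{5.5}
$$

*Step 3: a potential for the later operations.* For $0<p<1$ define

$$
G_p(x):=\begin{cases}-\log(1-p+px),&0<x\le1,\\ -p\log x,&x>1.\end{cases}
$$

By concavity of the logarithm, $G_p(x)\ge-\log(1-p+px)$ for all $x>0$. The function $G_p$ is continuously differentiable, with $G_p(1)=0$ and $|xG_p'(x)|\le1$. Moreover,

$$
0\le x^2G_p''(x)\le p^2\quad(x<1),\qquad x^2G_p''(x)=p\quad(x>1). \tag{5.6}
$$

Set $\beta^\pm:=\beta\omega^\pm/Z=\beta(1+O(\Delta))$. Then $\Lambda/Z=\frac12\sum_\pm(1-\beta^\pm+\beta^\pm\lambda^\pm)$, so

$$
-\log(\Lambda/Z)\le\Gamma:=\tfrac12\sum_\pm G_{\beta^\pm}(\lambda^\pm).
$$

The weights $\beta^\pm$ are fixed before the first counted transition, and $\Gamma=0$ until then.

Expand the change of $\Gamma$ in a counted transition by Taylor's formula with integral remainder. The linear term has conditional mean zero. For $r\in[0,1]$, the remainder involves the points $\lambda^+(1+r\theta u)$ and $\lambda^-(1-r\theta u)$, possibly with $-u$ in place of $u$. By (5.4) their product is at most one, so at most one of them exceeds one. By (5.6), the remainder is at most

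$$
(1+O(\Delta))\,(\beta+\beta^2)\,\theta^2u^2/4 .
$$

Writing $x$ for the state from which a counted transition is made, we obtain

$$
\mathbb E_0\sum_i\Gamma_i\le(1+O(\Delta))\,\frac{\beta(1+\beta)}4\ \mathbb E_0\sum_{\rm counted}\theta^2g(x). \tag{5.7}
$$

*Step 4: averaging along the chains.* Solve $\psi-P\psi=g-\sigma^2$ with $\operatorname{osc}\psi\le8T^3$. The counted transitions of any one chain are consecutive. As in (5.1), the sum of $g-\sigma^2$ over them is a martingale plus a term bounded by $8T^3$.

A planted chain has counted transitions only if its data set has received at least $m_0$ operations. An ordinary chain has them only if it has itself received that many. So at most $2N_H/m_0$ chains contribute. Since $\theta^2\sigma^2\le\Delta^2/\sigma_H^2$ and $\theta^2\le\Delta^2/\sigma_H^4$,

$$
\mathbb E_0\sum_{\rm counted}\theta^2g(x)\le\frac{\Delta^2}{\sigma_H^2}\Big(1+\frac{16T^3}{m_0\sigma_H^2}\Big)\mathbb E_0N_H .
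$$

Combine this with (5.5) and (5.7). Choose $m_0$ large, and then $\Delta_0$ small. ∎

*Proof of Theorem 2.5(b).* We may assume $\bar\sigma^2>0$. Fix $\zeta\in(0,1)$. Choose finitely many disjoint sets $H$, each with $\nu(H)>0$ and $\sigma_H>0$, such that

$$
\sum_H\nu(H)\sigma_H^2\ge(1-\zeta)\bar\sigma^2 .
$$

For each $H$ separately, use the alternative with

$$
\kappa=1,\qquad \Delta=(1+\zeta)\varepsilon/2,\qquad \beta=(1+\zeta)\alpha/\nu(H).
$$

Take $\alpha$ small enough that each $\beta$ is at most $1/2$.

On a data set marked $\pm$, (5.3) shows that the posterior mean is $\mu\pm\Delta+o(\varepsilon)$. Since $t_0/\log(1/\varepsilon)\to\infty$, an ordinary run has mean $\mu\mp\Delta+o(\varepsilon)$. For small $\varepsilon$, the absolute bias thus exceeds $\varepsilon$ on a set of probability at least $(1+\zeta)\alpha$.

A certificate of finite expected cost halts with $\mathbb P_0$-probability one and with $\mathbb P_1$-probability at most $\delta$. Lemma 5.2 gives

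$$
\mathbb E_0N_H\ge\frac{16\,\nu(H)\sigma_H^2\log(1/\delta)}{(1+\zeta)^4(1+\beta)\,\alpha\varepsilon^2}.
$$

Sum over $H$. Then let $\varepsilon\to0$, $\alpha\to0$ and $\zeta\to0$, in this order. ∎

For Remark 2.7, modify the alternative so that each step is, with probability $p$, a fresh draw from its posterior. The chains are then uniformly ergodic. As $p\to0$, the biases converge uniformly, and the probability of halting within any fixed number of operations converges. Hence $\mathbb P_1(N<\infty)\le\delta$ still holds.

*Proof of Theorem 3.4.* In (a) and (b) we may assume $\mathbb E_0N<\infty$. Let $E$ be the event that the procedure halts within $\varepsilon$ of the original posterior mean. Then $\mathbb P_0(E)\ge7/8$.

(a) Use the alternative with $H$ the whole data space, $\kappa=0$, $\Delta=3\varepsilon$ and $\beta=4\alpha$. The mark of the observed data set is independent of the transcript. If it is present and $\varepsilon$ is small, the posterior mean moves by more than $2\varepsilon$, so $E$ implies an error. Thus $\beta\,\mathbb P_1(E)\le\alpha$, that is, $\mathbb P_1(E)\le1/4$. Since $\operatorname{kl}(7/8,1/4)>0.87$, Lemma 5.2 with $\zeta=0.01$ gives the claim.

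(b) Let $Y$ be an unseen fair bit. Take two absorbing states $z_0,z_1$ with $f(z_i)=i$, and let the posterior be the point mass at $z_Y$. An ordinary chain passes through $t$ fixed transient states, on which $f=0$, and then enters $z_Y$.

In the alternative, mark each data set with probability $4\alpha$. On marked data sets, move posterior mass $3\varepsilon$ to $z_{1-Y}$. As in (a), $\mathbb P_1(E)\le1/4$.

In both problems a planted state is uniform on $\{z_0,z_1\}$. In the alternative it differs from $z_Y$ with probability $12\alpha\varepsilon$, independently of its value. Couple the two problems using the same planted states and the same observed bit. The transcripts agree until an ordinary chain is absorbed on a simulated data set with such a difference. In the original problem, ordinary chains are absorbed on at most $N/t$ data sets. Hence

$$
5/8\le\mathbb P_0(E)-\mathbb P_1(E)\le12\alpha\varepsilon\,\mathbb E_0N/t .
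$$

(c) Given any problem, mark each data set with probability $\beta$. On marked data sets, move a fraction $3/4$ of the posterior to a new absorbing state with $f=0$. An output $\hat Z\ge1/2$ is then an error.

The mark of the observed data set is independent of the transcript. Conditional honesty therefore gives $\mathbb P_1(N<\infty,\hat Z\ge1/2)\le\alpha$. The laws of the first $k$ operations in the two problems differ by at most $k\beta$ in total variation. Letting $\beta\to0$ and then $k\to\infty$ gives $\mathbb P_0(N<\infty,\hat Z\ge1/2)\le\alpha$.

Taking $f=1$ at the new state gives the same bound for $\hat Z\le1/2$. ∎

### 5.4 Proof of the ballot inequality for norms

*Proof of Proposition 3.1.* For an integer interval $I\subset[0,n)$, write $S_I:=\sum_{i\in I}D_{i+1}$. A *cell* of level $k\le J$ is an interval $[jn_k,(j+1)n_k)$. Call it *flagged* if $\|S_I\|>r_kn_k$. Its *charge* is $p_kn_k$ if it is flagged, and zero otherwise.

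For a cell $I$ of level $k$,

$$
\|S_I\|\le r_kn_k+\sum_{\text{cells }I'\subseteq I}\operatorname{charge}(I'). \tag{5.8}
$$

This is immediate if $I$ is not flagged. If it is flagged and $k=0$, it follows from $r_0+p_0=1$. If it is flagged and $k\ge1$, apply induction to its eight children and use $r_{k-1}=r_k+p_k$.

Call a position $i$ *good* if $\|S_{[i,i+t)}\|\le at$ for some $t$ with $n_J\le t\le n-i$, and *bad* otherwise. Scan $[0,n)$ from the left. At a good position, remove such an interval and jump to its end. At a bad position, advance by one.

What remains is a union of maximal intervals, called gaps, which consist of bad positions. If there is a gap, at most $n/n_J-1$ intervals were removed. So there are at most $n/n_J$ gaps.

Split each gap into the maximal cells it contains. There are at most $14$ of each level $k<J$, and $\sum_{k<J}r_kn_k\le an_J$. By (5.8), the sum over a gap has norm at most $a$ times its length, plus $14an_J$, plus the charges of the cells inside it. Adding over the gaps and the removed intervals gives

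$$
\|S_n\|\le15an+\sum_{\text{cells }I\text{ starting at a bad position}}\operatorname{charge}(I).
$$

Let $F_k:=\{\|S_{n_k}\|>r_kn_k\}$. By stationarity, a cell of level $k$ starting at $i$ is flagged and has a bad starting position with probability $\mathbb P(F_k,\ \tau'>n-i)$. The expected sum of charges is therefore

$$
\sum_{k=0}^Jp_kn_k\sum_{j=1}^{n/n_k}\mathbb P(F_k,\ \tau'>jn_k)\le\sum_{k=0}^Jp_k\,\mathbb E[(\tau'\wedge n)1_{F_k}]\le\mathbb E[\tau\wedge n].
$$

Since $15a=\varepsilon/2$, this proves (3.1). ∎

### 5.5 Proof of the bounds for the run length

*Proof of Theorem 3.2.* Let $Q_j$ be the value of $\mathbb E[\tau\wedge n]$ at stage $j$. Let $\hat Z_j$ be the average of $n$ ordinary runs of that stage on a data set $Y\sim\nu$. Given $Y$ and the $W_i$, each $A_i$ has mean $\pi_Y$. Jensen's inequality and (3.1) give $\mathbb E(\|\hat Z_j-\pi_Y\|-\varepsilon/2)_+\le Q_j/n$, and so

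$$
\mathbb P(\|\hat Z_j-\pi_Y\|>\varepsilon)\le\frac{2Q_j}{n\varepsilon}. \tag{5.9}
$$

The trial lengths at stage $j$ are independent and lie in $[0,n]$. Suppose that $Q_j\ge4x$ with $x\ge1$. Completing the stage requires their sum to be at most half its mean. By the lower-tail Chernoff bound, this has probability at most

$$
\exp\Big(-\frac{K_jQ_j}{8n}\Big)\le\frac{e^{-x}}{j(j+1)} .
$$

Let $\hat Q$ be the value of $Q_j$ at the first completed stage, or zero if there is none. Then $\mathbb P(\hat Q\ge4x)\le e^{-x}$ for $x\ge1$, so $\mathbb E\hat Q\le4+4/e<11/2$.

The stages are independent of the observed data and of the final runs. By (5.9), the error probability is at most $11/(n\varepsilon)\le\alpha$.

Stage $j$, including any final runs, costs at most $Cn2^j\ell_1\log(j+1)$. Every trial has at least one round. If $2^{j-1}\ell_1\ge L$, Markov's inequality for the additional rounds shows that the stage is abandoned with probability at most $1/4$. Let $j^*$ be the first such stage. Stage $j^*+k$ is reached with probability at most $4^{-k}$. Summing gives $\mathbb EN\le Cn2^{j^*}\ell_1\log(j^*+1)$, which implies (3.2). ∎

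*Proof of Proposition 3.3.* Note that $\eta$ and $\rho$ are non-increasing.

(a) Condition on $Y$ and extend the planted chain to negative times. Let $A_i'$ and $A_i''$ be the conditional expectations of $A_i$ given the chain up to the end of blocks $i-1$ and $i-2$, respectively. Then

$$
D_i=\big[A_i-A_i'-W_i+\mathbb EW_i\big]+\big[A_i'-A_i''\big]+\big[A_i''-\mathbb EW_i\big].
$$

The first two brackets are stationary martingale difference sequences. Averaged over $Y$, their variances sum to at most $2v(\ell)+\eta(\ell)$. The third has mean absolute value at most $\rho(\ell)+\eta(\ell)$.

In each maximum in (2.2), assign drift $\varepsilon/4$ to each martingale and apply Lemma 5.1. Over the two signs together, the third bracket contributes at most the sum of its absolute values. Thus

$$
\mathbb E[\tau\wedge n]-1\le\frac{8v(\ell)+4\eta(\ell)}{\varepsilon}+n\big(\rho(\ell)+\eta(\ell)\big)\le\frac14 .
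$$

For $\phi$-irreducible aperiodic chains, $d_{\rm TV}(P^t(x,\cdot),\pi)\to0$ for $\pi$-almost every $x$ (Roberts and Rosenthal, 2004, Theorem 4). By dominated convergence, $\eta$ and $\rho$ tend to zero. So does $v(\ell)\le(2/\ell)\sum_{t<\ell}\rho(t)$.

(b) For fixed $y$, let $E_f$ be the spectral measure of $f-\mu$. Then

$$
\ell\operatorname{Var}A_1=\int\Big(\frac{1+x}{1-x}-\frac{2x(1-x^\ell)}{\ell(1-x)^2}\Big)E_f(dx),
$$

and the first term integrates to $\sigma^2$. For $x\ge0$ the second term, with its sign, is non-positive. For $x<0$ in the spectrum and $\ell\ge1/\gamma$, it is at most $1/\ell\le1+x\le2(1+x)/(1-x)$. Hence $v(\ell)\le3\bar\sigma^2/\ell$.

Contraction in $L_2(\pi)$ gives $\eta(\ell)+\rho(\ell)\le\sqrt{\bar N}(1-\gamma)^\ell$. Now apply (a).

(c) Let $\ell\ge t_1$. Couple the first $t$ ordinary runs with stationary runs. The coupling fails with probability at most $t\eta(\ell)$, and $\|S_t\|\le t$ always. By Minkowski's inequality,

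$$
\mathbb E\|S_t\|^8\le(4s^2t/\ell)^4+t^9\eta(\ell).
$$

We have $a^2n_J\ge\varepsilon/7200$ and $n\le12/(\alpha\varepsilon)$. With suitable constants in the statement, it follows that for $\ell\ge Cs^2/\varepsilon$,

$$
\mathbb E\|S_t\|^8\le\tfrac1{72}(a^2n_Jt)^4\qquad(t\le n).
$$

Markov's inequality gives $\mathbb P(F_k)\le16^{k-J}/72$, and $\mathbb P(\tau'>t)\le(n_J/t)^4/72$ for $n_J\le t\le n$. Sum over $t$, using the first bound for $t\le2^{J-k}n_J$ and the second beyond it. This yields

$$
\mathbb E[(\tau'\wedge n)1_{F_k}]\le\tfrac3{72}\,2^{J-k}n_J\,16^{k-J}=\frac{n_k}{24}.
$$

Finally, $a+p_0\le1$ and $\sum_{k\ge1}p_kn_k\le6an_J\le1/5$. Therefore $\mathbb E[\tau\wedge n]\le\frac{25}{24}\cdot\frac65=\frac54$.

(d) We use two bounds from Gyori and Paulin (2012), both based on Paulin (2015). Their inequality (2.5) states that

$$
d_{\rm TV}(qP^t,\pi)\le\tfrac12(1-\gamma_{\rm ps})^{(t-1/\gamma_{\rm ps})/2}\sqrt{N_q-1}.
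$$

So $t_1=\lceil C\gamma^{-1}\log(\bar N/(\alpha\varepsilon))\rceil$ meets the burn-in condition in (c). Their Theorem 2.5 and Proposition 4.1 imply that, for $m\ge2/\gamma$ and any $[0,1]$-valued function $\chi$,

$$
\mathbb P\big(|\hat\pi_{t,m}(\chi)-\pi(\chi)|\ge x\big)\le2\exp\Big(-\frac{tm\gamma x^2}{16\pi(\chi)+40x}\Big). \tag{5.10}
$$

Fix $y$ and a statistic $\varphi$ with posterior distribution function $\Phi$. For an interval $I\subset[0,1]$ and an auxiliary uniform variable $V$, put

$$
\chi_I(x):=\mathbb P\big((1-V)\,\Phi(\varphi(x)-)+V\,\Phi(\varphi(x))\in I\big).
$$

These functions are additive in $I$ and satisfy $\pi(\chi_I)=|I|$. Also $\chi_{(0,\Phi(z)]}=1\{\varphi\le z\}$ holds $\pi$-almost surely. By monotonicity and dyadic expansion, for every $j_1\ge1$,

$$
\|\hat\pi_{t,m}-\pi\|\le2^{-j_1}+\sum_{j=1}^{j_1}\max\big|\hat\pi_{t,m}(\chi_I)-|I|\big| .
$$

The $j$th maximum runs over the $d$ statistics and the $2^j$ dyadic intervals of length $2^{-j}$.

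Put $r:=tm\gamma/\log(2d)$. By (5.10) and a union bound, the $j$th maximum has $L_8$ norm at most $C(\sqrt{j2^{-j}/r}+j/r)$. For $r\ge2$, the choice $j_1=\lceil\log_2r\rceil$ bounds the total by $C/\sqrt r$. For $r<2$ this bound is trivial. Hence (c) applies with $s^2=C\log(2d)/\gamma$. ∎
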